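\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newcommand\cX{\mathcal{X}}
\newcommand\cH{\mathcal{H}}
\newcommand\cI{\mathcal{I}}
\newcommand\cN{\mathcal{N}}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\srg{\mathrm{SRG}}
\newcommand\sg{\mathrm{SG}}
\newcommand\cl{\mathrm{cl}\,}
\newcommand\rep{\mathrm{Re}\,}
\newcommand\sat{\mathrm{sat}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\gof{\mbox{$P\,\#\,C$}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Inertial Manifolds without Cones: An Input-Output Characterization\\ of Dominance for Lipschitz Fading-Memory Systems}
\author{Claude}
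\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient input-output condition for dominance of a class of nonlinear systems. The systems are time-invariant, have finitely many channels, and are represented by globally Lipschitz operators with exponentially fading memory that can be linearized at one operating point. Fix a rate $\lambda>0$ slower than the decay of the memory. Such a system is $p$-dominant if it has a $p$-dimensional inertial manifold for every input, with $\lambda$ uniformly separating the motion on the manifold from the attraction to it. We prove that this holds for some $p$ if and only if the scaled relative graph of the system, taken in an exponentially weighted space on the whole time axis, is bounded. The dimension is the number of poles of the linearization to the right of $-\lambda$. No invariant cone, storage function or compactness is assumed. Consequently, strict separation of two such graphs gives an inertial manifold of the feedback system. For $p=2$ this yields a Poincar\'e--Bendixson theorem that tolerates nonlinear infinite-dimensional uncertainty in both components.
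\end{abstract}

\section{Introduction}

Switches and oscillators with many internal variables often act like systems of order one or two. Dominance theory \cite{Forni,Miranda} and the theory of inertial manifolds \cite{FST} make this precise: after a fast transient, every trajectory follows a trajectory on a manifold of dimension $p$. Under a constant input, bounded trajectories settle when $p=1$, and chaos is impossible when $p=2$.

This paper asks whether such a manifold can be detected from \emph{input-output increments}. The question matters for biological and neuromorphic circuits, whose components are nonlinear and rarely have a reliable state-space model. The incremental gain of stability theory is of no help, since it is infinite for a switch. The picture changes when signals are weighted exponentially and defined on the whole time axis.

\begin{example}\label{ex:intro}
The system $\dot y=-y+2\,\sat(y)+u$ is bistable. For two trajectories, $z=e^{2t}(y-y')$ satisfies $\dot z=a(t)z+e^{2t}(u-u')$ with $a(t)\geq1$. If both weighted increments are square integrable on $\R$, then $\int z\dot z=0$, and hence
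$\int e^{4t}|y-y'|^2\leq\int e^{4t}|u-u'|^2$.
In this sense the switch has incremental gain at most one.
\end{example}

Frequency-domain conditions for low-dimensional behavior go back to Smith \cite{Smith80,Smith92}, who obtained Poincar\'e--Bendixson theorems for a linear system in feedback with a Lipschitz nonlinearity. Miklav\v{c}i\v{c} \cite{Miklavcic} constructed inertial manifolds by a contraction in a weighted $\mathcal{L}_2$ space. Forni and Sepulchre \cite{Forni} developed an interconnection theory based on indefinite quadratic storage functions, which led to circle and small gain criteria for dominance \cite{Miranda,Padoan}. Anikushin \cite{Anikushin} unified many constructions under two hypotheses, squeezing in quadratic cones and asymptotic compactness, and asked for a theory that goes beyond quadratic cones. These constructions either perturb a linear system or start from a cone, and the conditions they provide are sufficient ones.

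The scaled relative graph (SRG) \cite{Ryu,Chaffey} describes a nonlinear component without a state. Separation of SRGs proves stability when it persists along a homotopy that starts from a stable loop \cite{Homotopy,CKS}, or when it is combined with the Nyquist criterion for a linear component \cite{Krebbekx}. Chen, Chaffey and Sepulchre \cite{CCS} recently showed that frequency-wise scaled graphs certify dominance of linear time-invariant (LTI) loops. They left open what an operator graph means for an unstable system, and how the nonlinear separation theorem could be extended to dominance.

In this paper we answer both questions for time-invariant systems represented by globally Lipschitz fading-memory operators with finitely many channels. The memory must fade faster than the rate $\lambda>0$, and one operating point must admit a linearization. For this class, \emph{a bounded SRG is equivalent to dominance}, that is, to the existence for every input of an inertial manifold with uniform rates (Theorems~\ref{thm:operator} and~\ref{thm:bounded}). Strict separation of two SRGs then makes the loop dominant, and the linearization fixes the dimension (Theorem~\ref{thm:main}). The manifold is Lipschitz and contractible. It is therefore a line for $p=1$ and a plane for $p=2$, which gives global conclusions on switching and oscillation (Corollary~\ref{cor:pb}). We do not know whether it is always homeomorphic to $\R^p$ for $p\geq3$.

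Section~\ref{sec:def} defines dominance and states the problem. Section~\ref{sec:operator} contains the operator theorem on which the other results rest. Section~\ref{sec:srg} translates it to SRGs. Section~\ref{sec:main} treats feedback systems and compares the results with cone conditions, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\emph{Notation}: Fix $0<\lambda<\mu$ and let $\kappa=\mu-\lambda$. For $v:\R\to\R^m$ and an interval $J$, let $\norm{v}_J^2=\int_Je^{2\lambda t}|v(t)|^2dt$. Write $\norm{v}=\norm{v}_\R$ and $\norm{v}_T=\norm{v}_{(-\infty,T]}$. The space $\cX$ consists of the signals with $\norm{v}<\infty$, and $\cX_e$ of those with $\norm{v}_T<\infty$ for all $T$. Bounded signals belong to $\cX_e$. The history of $v$ at time $t$ is $v_t(s)=v(t+s)$, $s\leq0$. The Hilbert space $\cH$ of histories has norm $|\psi|^2=\int_{-\infty}^0e^{2\mu s}|\psi(s)|^2ds$, and $\cH_e\supset\cX_e$ is the set of signals whose histories all lie in $\cH$. Finally, $d_v(t)=e^{\lambda t}|v_t|$, so that
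\begin{equation}\label{eq:d}
d_v(t)^2=\int_{-\infty}^te^{-2\kappa(t-s)}e^{2\lambda s}|v(s)|^2ds.
\end{equation}
In particular, $d_v(t)\leq\norm{v}_t$ and $\int_\R d_v^2=\norm{v}^2/(2\kappa)$. Pointwise statements about signals hold almost everywhere.

\section{Dominance of Nonlinear Systems and Problem Formulation}\label{sec:def}

\subsection{Definitions}

We use fading memory in the sense of Coleman and Noll \cite{Coleman}.

\begin{definition}\label{def:fm}
A \emph{fading-memory operator} is a map $\Phi(v)(t)=h(v(t),v_t)$, where $h:\R^m\times\cH\to\R^{m'}$ satisfies $h(0,0)=0$ and the following conditions.
\begin{enumerate}
\item[(a)] $|h(a,\psi)-h(a',\psi')|\leq\ell(|a-a'|+|\psi-\psi'|)$ for some constant $\ell$.
\item[(b)] There is a bounded linear map
\[
h_L(a,\psi)=Da+\int_0^\infty k(s)\psi(-s)\,ds
\]
such that the Lipschitz constant of $h-h_L$ on the ball of radius $r$ about the origin tends to zero with $r$.
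\end{enumerate}
The \emph{linearization} $L$ is the operator defined by $h_L$. Its transfer matrix is $\hat\Phi(s)=D+\int_0^\infty e^{-st}k(t)dt$, $\rep s>-\mu$. The operator is \emph{square} if $m'=m$.
\end{definition}

By \eqref{eq:d}, $\Phi$ is Lipschitz in each of the norms $\norm{\cdot}$ and $\norm{\cdot}_T$. Smoothness is needed at one point only, and any constant operating point can be translated to the origin.

The class contains the static Lipschitz maps $\varphi$ that vanish at zero and are $C^1$ near it. It contains the convolutions with $e^{\mu s}k(s)\in\mathcal{L}_2(0,\infty)$. It also contains $v\mapsto k*\varphi(v)$, by the Cauchy--Schwarz inequality and because a small history is large only on a set of locally small measure. It is closed under sums and under composition with $\varphi$ on the left.

Let $\Phi$ be square and consider the equation $\Phi(v)=w$. A \emph{response} to $w$ is a signal $v\in\cH_e$ that solves it for $t>0$. The equation is \emph{well-posed} if every history $v_0\in\cH$ and every locally square integrable $w$ determine a unique response, and for each $T$ there is $\Gamma_T$ with
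\begin{equation}\label{eq:wp}
\norm{v-v'}_{[0,T]}\leq\Gamma_T\big(|v_0-v'_0|+\norm{w-w'}_{[0,T]}\big).
\end{equation}
For $w\in\cX_e$, let
\[
\cI(w)=\{v\in\cX_e\mid\Phi(v)=w\text{ on }\R\},
\]
with the distance $\norm{v-v'}_0$. Its elements correspond to Smith's amenable solutions \cite{Smith92}. It contains every solution that is bounded on $\R$.

\begin{definition}\label{def:dom}
The equation $\Phi(v)=w$ is \emph{$p$-dominant} (with rate $\lambda$) if it is well-posed and there are $K,\eta>0$ such that the following hold for every $w\in\cX_e$.
\begin{enumerate}
\item[(i)] $\cI(w)$ is contractible, it is locally bi-Lipschitz equivalent to $\R^p$, and its closed bounded subsets are compact.
\item[(ii)] For $v,v'\in\cI(w)$ and $s\leq t$,
\[
\norm{v-v'}_s\leq Ke^{-\eta(t-s)}d_{v-v'}(t).
\]
\item[(iii)] For every response $v$ to $w$ there is $v^*\in\cI(w)$ with
\[
|v_t-v^*_t|\leq Ke^{-(\lambda+\eta)t}\inf_{z\in\cI(w)}|v_0-z_0|,\quad t\geq0.
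\]
\end{enumerate}
The equation is \emph{dominant} if it is $p$-dominant for some $p$.
\end{definition}

By (ii), the map $v\mapsto v_0$ is a bi-Lipschitz embedding of $\cI(w)$ in $\cH$, and trajectories on $\cI(w)$ approach each other no faster than $e^{-(\lambda-\eta)t}$. By (iii), they track all responses at the faster rate $\lambda+\eta$. These are the usual properties of an inertial manifold with a uniform gap. For an LTI system, $p$ counts the poles to the right of $-\lambda$. For the rational systems of \cite{CCS} and small $\lambda$, this is the dominance defined there.

Possibly unstable components are described by coprime factors. A \emph{system} $P=(M,N)$ is a pair of square fading-memory operators for which some fading-memory operator $Q$ satisfies $Q(M(v),N(v))=v$ on $\cH_e$. Its input is $u=M(v)$ and its output is $y=N(v)$. The system is $p$-dominant if the equation $M(v)=u$ is. Its linearization is $\hat P=\hat N\hat M^{-1}$, whose poles are, as usual, the zeros of $\det\hat M$.

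A square fading-memory operator $\Delta$ is the system $(I,\Delta)$. Every square proper rational matrix is a system, by coprime factorization with poles to the left of $-\mu$. In Example~\ref{ex:intro} we may take $\lambda=2$, $\mu=3$, $y=\frac1{s+4}v$ and $u=v-3y-2\,\sat(y)$.

The positive feedback system $\gof$ of $P=(M_1,N_1)$ and $C=(M_2,N_2)$ is given by $u_1=w_1+y_2$ and $u_2=w_2+y_1$. This is the equation $\Phi(v)=w$ with
\begin{equation}\label{eq:loop}
\Phi(v^1,v^2)=\begin{bmatrix}M_1(v^1)-N_2(v^2)\\M_2(v^2)-N_1(v^1)\end{bmatrix}.
\end{equation}
We call $\gof$ $p$-dominant if this equation is.

\subsection{Problem Formulation}

An uncertain component is typically known through bounds on its increments and a small-signal model. Nothing in these data names a slow subspace or a cone. We ask whether they nevertheless determine the dimension of the global dynamics.

\begin{problem}\label{problem}
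Characterize the dominant systems by their input-output increments. Given systems $P$ and $C$, find a graphical condition under which $\gof$ is $p$-dominant, and determine $p$.
\end{problem}

\section{The Inertial Manifold of an Operator}\label{sec:operator}

The linear theory of \cite{CCS} uses the fact that an injective square matrix is invertible. The next theorem plays that role for nonlinear operators.

\begin{theorem}\label{thm:operator}
Let $\Phi$ be a square fading-memory operator in the sense of Definition~\ref{def:fm}. The equation $\Phi(v)=w$ is dominant if and only if there is $c>0$ such that
\begin{equation}\label{eq:lb}
\norm{\Phi(v)-\Phi(v')}\geq c\norm{v-v'}\quad\text{for all }v,v'\in\cX.
\end{equation}
In that case $\det\hat\Phi(-\lambda+j\omega)\neq0$ for all $\omega\in[-\infty,\infty]$, and $p$ is the number of zeros of $\det\hat\Phi$ in $\rep s>-\lambda$, counted with multiplicity.
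\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Condition \eqref{eq:lb} is only an a priori estimate. It does not assert that any solution exists. Well-posedness, finite dimensionality and compactness are all conclusions.

For linear equations, the link between solvability and exponential dichotomy is due to Perron \cite{Perron}. That injectivity suffices over a recurrent base is a principle of Sacker and Sell \cite{Sacker}, Selgrade \cite{Selgrade} and Ma\~n\'e \cite{Mane}. These results do not apply directly here. The operator need not be differentiable along trajectories, and a signal that is small in $\cX$ may be arbitrarily large in the remote past. We instead replace $\Phi$ by $L$ outside a long time window, which reduces local solvability to invariance of domain in $\R^{p+1}$. We then use the input to build homeomorphisms of $\cI(0)$ that carry any given point to the origin. A single chart at the origin therefore makes $\cI(0)$ a manifold.

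\begin{remark}
Time invariance cannot be dropped. Let $\mu<1+\lambda$, $\dot x=-(1+\lambda)x+v$ and $w=v-2\cdot\one_{[0,\infty)}x$. Then $\norm{w}^2=\norm{v}^2+2x(0)^2$ for $v\in\cX$, so \eqref{eq:lb} holds. Yet $\cI(0)=\{0\}$, and the zero-input responses $v=2x(0)e^{(1-\lambda)t}$ violate (iii).
\end{remark}

\section{The Scaled Relative Graph of Nonlinear Systems}\label{sec:srg}

For $u,y\in\cX$, not both zero, let
\[
z(u,y)=\frac{\norm{y}}{\norm{u}}\exp\Big(j\arccos\frac{\langle u,y\rangle}{\norm{u}\norm{y}}\Big),
\]
with $z(u,0)=0$ and $z(0,y)=\infty$. The inner product is that of $\cX$. Following \cite{Ryu,Chaffey}, the \emph{scaled relative graph} $\srg(P)$ of $P=(M,N)$ consists of the points
\[
z\big(M(v)-M(v'),\,N(v)-N(v')\big),\quad v\neq v'\in\cX,
\]
and their conjugates. Exchanging the two arguments gives the inverse graph $\srg^\dagger(P)$. Closures are taken in the Riemann sphere. The radius of $\srg(P)$ is the gain that appeared in Example~\ref{ex:intro}.

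\begin{theorem}\label{thm:bounded}
A system $P$, as defined in Section~\ref{sec:def}, is dominant if and only if $\srg(P)$ is a bounded subset of $\mathbb{C}$. In that case $p$ is the number of poles of $\hat P$ in $\rep s>-\lambda$.
\end{theorem}
\begin{proof}
If $\srg(P)$ is bounded, the increments of $u$ bound those of $y$. They then bound those of $v=Q(u,y)$, so $M$ satisfies \eqref{eq:lb}. Conversely, if $M$ satisfies \eqref{eq:lb}, then $\srg(P)$ is bounded because $N$ is Lipschitz. Apply Theorem~\ref{thm:operator} to $M$.
\end{proof}

Theorem~\ref{thm:bounded} settles the first part of Problem~\ref{problem}. It also interprets the operator graph of an unstable system: a finite radius means that the slow dynamics are finite-dimensional and uniformly separated from the fast dynamics.

\section{Main Results}\label{sec:main}

We now turn to feedback systems. We state the graphical criterion, apply it to uncertain loops, specialize it to dimensions up to two, and compare it with cone conditions.

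\subsection{A Graphical Inertial Manifold Theorem}

For a complex matrix $A$, let $\sg(A)$ and $\sg^\dagger(A)$ be the scaled graph and its inverse as in \cite{CCS}. We use only the following fact \cite[Th.~1]{CCS}: if $\sg(A)\cap\sg^\dagger(B)=\emptyset$, then $\det(I-AB)\neq0$. For $\tau>0$, write $\tau P=(M,\tau N)$.

\begin{theorem}[SRG dominance theorem]\label{thm:main}
Let $P$ and $C$ be systems, as defined in Section~\ref{sec:def}, such that
\begin{equation}\label{eq:sep}
\cl\srg(P)\cap\cl\srg^\dagger(C)=\emptyset.
\end{equation}
Then $\gof$ is $p$-dominant, where $p$ is the number of zeros in $\rep s>-\lambda$ of $\det\hat\Phi$ for the operator \eqref{eq:loop}. If $P$ is $p_1$-dominant and $C$ is $p_2$-dominant, then
\[
p=p_1+p_2+\nu,
\]
where $\nu$ counts the clockwise turns of $\det(I-\hat P\hat C)(-\lambda+j\omega)$ about zero as $\omega$ increases. In that case $\nu=0$ under either of the following conditions.
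\begin{enumerate}
\item[(a)] $\sg(\tau\hat P(s))\cap\sg^\dagger(\hat C(s))=\emptyset$ for all $\tau\in(0,1]$ and $s=-\lambda+j\omega$, $\omega\in[-\infty,\infty]$.
\item[(b)] Condition \eqref{eq:sep} holds for $\tau P$ and $C$ for all $\tau\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Condition (a) is the linear test of \cite[Th.~2]{CCS} on a shifted axis. Under \eqref{eq:sep}, that test at one operating point governs the nonlinear loop for all inputs and all initial histories. Some global hypothesis is indispensable, since a loop whose linearizations are all stable can oscillate \cite{Barabanov}. For a constant feedback gain, \eqref{eq:sep} is exactly what is needed.

\begin{proposition}
For a system $P$ and a real $g\neq0$, the loop $P\,\#\,(gI)$ is dominant if and only if $1/g\notin\cl\srg(P)$.
\end{proposition}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, take $v^2=N_1(v^1)$ in \eqref{eq:loop}, so that $w=(u_1-gy_1,0)$. The increments of $w$ and $u_1$ then have norms in the ratio $|1-gz|$, where $z$ is the corresponding point of $\srg(P)$. If $z$ can approach $1/g$, then \eqref{eq:lb} fails.
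\end{proof}

\subsection{Robust Dominance under Nonlinear Uncertainties}

The next statement is a nonlinear counterpart of \cite[Cor.~1]{CCS}. The nominal system may be nonlinear as well, and the region need not be a disk.

\begin{corollary}
Let $G$ be a $p$-dominant system. Let $\rho\subset\mathbb{C}$ be compact, with $\tau\rho\cap\cl\srg^\dagger(G)=\emptyset$ for all $\tau\in(0,1]$. Then $\Delta\,\#\,G$ is $p$-dominant for every fading-memory operator $\Delta$ with $\srg(\Delta)\subset\rho$.
\end{corollary}
\begin{proof}
The system $(I,\Delta)$ is $0$-dominant, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

In the same way, if the radii of $\srg(P)$ and $\srg(C)$ are finite with product less than one, then $\gof$ is $(p_1+p_2)$-dominant. This is a small gain theorem of the kind proved in \cite{Forni,Padoan}, with no storage function required of either component.

\subsection{Specialization to Switches and Oscillators}

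An \emph{equilibrium} is a constant solution. Boundedness, convergence and limit sets of a response refer to its histories $v_t\in\cH$ as $t\to\infty$.

\begin{corollary}\label{cor:pb}
Let $\Phi(v)=w$ be $p$-dominant, for instance a loop as in Theorem~\ref{thm:main}, and let $w$ be constant.
\begin{enumerate}
\item[(a)] If $p\leq1$, every bounded response converges to an equilibrium.
\item[(b)] If $p=2$, the limit set of a bounded response either contains an equilibrium or is a periodic orbit.
\item[(c)] Suppose that $p=2$, $w=0$, zero is the only equilibrium, and $\det\hat\Phi$ has two zeros in $\rep s>0$. Then every bounded response either tends to zero faster than $e^{-\lambda t}$ or approaches a nonconstant periodic orbit. Such an orbit exists if all responses are bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

\begin{example}
Let $\lambda=1$, $\mu=2$, $A(s)=\frac{s-1}{s+3}$ and $\varphi(u)=\frac32u+g\,\sat(u)$ with $g\geq3$. Consider
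\[
P=A\varphi+\Delta_1,\qquad C=-A\varphi+\Delta_2.
\]
Here $\Delta_1,\Delta_2$ are arbitrary fading-memory operators with uniformly bounded outputs and SRGs of radius at most $\delta<\frac12$. Since $A$ is an isometry of $\cX$, both $\srg(P)$ and $\srg(C)$ lie in $|z|\geq\frac32-\delta>1$. Thus \eqref{eq:sep} holds.

We have $|\hat\Delta_i|\leq\delta$ on $\rep s\geq-1$, and $|(\frac32+g)A|\geq\frac32$ on the lines $\rep s=-1$ and $\rep s=0$. By Rouch\'e's theorem, $1-\hat P\hat C$ has as many zeros as $A^2$, namely two, to the right of each line. Hence $p=2$, although both components are $0$-dominant.

Let $w=0$. On constant signals, $\Delta_i$ is $\delta$-Lipschitz by causality, and $A(0)=-\frac13$. So $P$ is decreasing and $C$ is increasing on constants, and zero is the only equilibrium. The loop is an LTI system with the Hurwitz characteristic polynomial $13s^2+6s+45$, driven by bounded signals, so all responses are bounded. By Corollary~\ref{cor:pb}(c), the loop has a periodic orbit, and every response that does not tend to zero approaches one. This holds for all admissible $\Delta_1,\Delta_2$ and all $g\geq3$.
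\end{example}

\subsection{Links to Cone Conditions}

A constant quadratic cone of rank $p$ forces a linear projection of rank $p$ to be injective on the inertial manifold \cite{Smith80,Anikushin}. Condition \eqref{eq:lb} imposes no such restriction, and it is preserved by composition of operators.

\begin{example}
Identify $\R^2$ with $\mathbb{C}$ and let $\varphi(a)=a\exp(j\max\{0,\log|a|\})$, which is bi-Lipschitz. For $\alpha>\mu$, the operator $\Phi=\mathrm{diag}(\frac{s}{s+\alpha},1)\,\varphi$ satisfies \eqref{eq:lb}, with $p=1$. The equilibria for $w=0$ form the spiral $\varphi^{-1}(\R)$, on which no linear functional is injective. No constant quadratic cone in these variables can therefore certify $1$-dominance.
\end{example}

When cone methods do apply, they can give more: a global chart, differentiability for smooth models, and infinitely many nonlinear channels \cite{Anikushin}. Note also that the necessity of \eqref{eq:lb} relies on having a manifold for \emph{every} input. An unforced system may have an inertial manifold although \eqref{eq:lb} fails.

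\section{Conclusion}\label{sec:conclusion}

For time-invariant Lipschitz fading-memory systems with one linearizable operating point, we proved that dominance with a given rate is equivalent to boundedness of the weighted scaled relative graph. Separation of two graphs therefore yields a global inertial manifold of the feedback system, and in dimension two a robust Poincar\'e--Bendixson theorem.

Three questions remain. Is the manifold always Euclidean for $p\geq3$? Can the linearization be dispensed with? Is there a similar characterization when the rate depends on the trajectory?

\appendix

In Lemmas~\ref{lem:loc}--\ref{lem:solve}, $\Phi$ is a square fading-memory operator satisfying \eqref{eq:lb}. The letter $K$ denotes constants that depend only on $\Phi$, $\lambda$ and $\mu$, and may change from line to line.

We use one cut-off estimate repeatedly. Let $v,v'\in\cH_e$, $\xi=v'-v$, $f=\Phi(v')-\Phi(v)$, $d=d_\xi$ and $a<b$. Then
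\begin{multline}\label{eq:cut}
\norm{\Phi(v+\one_{[a,b]}\xi)-\Phi(v)-\one_{[a,b]}f}\\
\leq\ell\,\big(d(a)+d(b)\big)/\sqrt{2\kappa}.
\end{multline}
Indeed, the signal on the left vanishes before $a$. After multiplication by $e^{\lambda t}$, it is bounded by $\ell e^{-\kappa(t-a)}d(a)$ on $[a,b]$ and by $\ell e^{-\kappa(t-b)}d(b)$ after $b$. By \eqref{eq:d}, $d(-\infty)=0$ if $\xi\in\cX_e$, and $d(\infty)=0$ if $\xi\in\cX$. In these cases the corresponding endpoint may be infinite, both here and in \eqref{eq:loc} below.

\begin{lemma}\label{lem:loc}
Inequality \eqref{eq:lb} holds whenever $v,v'\in\cH_e$ and $v-v'\in\cX$. With the notation above, there is $K_0$ such that
\begin{multline}\label{eq:loc}
\norm{\xi}_{[a,b]}^2+\sup_{[a,b]}d^2+\int_a^bd^2\\
\leq K_0\big(\norm{f}_{[a,b]}^2+d(a)^2+d(b)^2\big).
\end{multline}
There is $\eta>0$ such that, if $f=0$ on $[a,b]$ and $t\in[a,b]$,
\begin{equation}\label{eq:saddle}
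d(t)\leq Ke^{-\eta\min\{t-a,\,b-t\}}\big(d(a)+d(b)\big).
\end{equation}
The same statements hold for $L$, with the same constants.
\end{lemma}
\begin{proof}
For $\xi\in\cX$, apply \eqref{eq:lb} to $\one_{[-n,n]}v$ and $\one_{[-n,n]}v+\xi$. The output increments converge pointwise as $n\to\infty$ and are dominated by $\ell(|\xi(t)|+|\xi_t|)$, which lies in $\cX$. This proves the first claim. In the same way $\Phi(\epsilon\xi)/\epsilon\to L\xi$ in $\cX$ as $\epsilon\to0$, so $L$ satisfies \eqref{eq:lb}.

The first claim and \eqref{eq:cut} give
\[
c\norm{\xi}_{[a,b]}\leq\norm{f}_{[a,b]}+\ell\big(d(a)+d(b)\big)/\sqrt{2\kappa}.
\]
Splitting the integral \eqref{eq:d} at $a$ bounds the other two terms of \eqref{eq:loc} by a multiple of $d(a)^2+\norm{\xi}^2_{[a,b]}$.

Now let $f=0$ on $[a,b]$, $R=2K_0$ and $V(r)=d(a+r)^2+d(b-r)^2$. If $b-a\geq2R$, then $\int_0^RV\leq K_0V(0)$, so $V(r)\leq V(0)/2$ for some $r\in[0,R]$. We can shrink the interval in this way $\lfloor\min\{t-a,b-t\}/R\rfloor$ times while keeping $t$ in it. The supremum bound in \eqref{eq:loc} on the last interval gives \eqref{eq:saddle}.
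\end{proof}

\begin{lemma}\label{lem:wp}
The equations $\Phi(v)=w$ and $Lv=w$ are well-posed. At times when $\Phi(v)(t)=\Phi(v')(t)$,
\begin{equation}\label{eq:point}
|v(t)-v'(t)|\leq(\ell/c)\,|v_t-v'_t|.
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:feed}
|h(a^0,\psi)-h(a^1,\psi)|\geq c|a^0-a^1|.
\end{equation}
A single short pulse does not suffice, because its effect through the memory may be as large as its direct effect. We therefore use random pulses.

Divide $(0,\epsilon]$ into $n$ equal intervals. For $\sigma\in\{0,1\}^n$, let $v^\sigma$ have history $\psi$ at time $0$, equal $a^{\sigma_i}$ on the $i$th interval, and vanish after $\epsilon$. Let $\sigma,\sigma'$ be independent and uniform, and let $q(\sigma,\sigma')$ be the fraction of entries in which they differ.

Fix $t>0$ and $a\in\{a^0,a^1,0\}$, and let $F(\sigma)$ be a coordinate of $h(a,v^\sigma_t)$. With $\gamma$ independent of $n$, we have
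$|F(\sigma)-F(\sigma')|\leq\gamma\sqrt q\leq\gamma(\delta+q/\delta)$
for every $\delta>0$. So $F$ is within $\gamma\delta$ of the function $\sigma\mapsto\min_{\sigma'}\{F(\sigma')+\gamma q/\delta\}$. The latter changes by at most $\gamma/(\delta n)$ when one entry changes. Its variance is thus at most $\gamma^2/(\delta^2n)$, by the Efron--Stein inequality \cite[Ch.~3]{BLM}. Hence $\mathbb{E}|F(\sigma)-F(\sigma')|^2\to0$ as $n\to\infty$.

Since $\gamma=O(e^{-\mu t})$, dominated convergence shows that the signal
$h(v^{\sigma'}(t),v^\sigma_t)-h(v^{\sigma'}(t),v^{\sigma'}_t)$
tends to zero in mean square in $\cX$. The rest of $\Phi(v^\sigma)-\Phi(v^{\sigma'})$ is
$h(v^\sigma(t),v^\sigma_t)-h(v^{\sigma'}(t),v^\sigma_t)$.
It vanishes unless $v^\sigma(t)\neq v^{\sigma'}(t)$. At such times the input increment has size $|a^0-a^1|$, and this rest has size at most $|h(a^0,\psi)-h(a^1,\psi)|+o(1)$ as $\epsilon\to0$, uniformly in $n$ and $\sigma$. Take mean squares in \eqref{eq:lb}, let $n\to\infty$ and then $\epsilon\to0$. This proves \eqref{eq:feed}, and \eqref{eq:point} follows.

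By \eqref{eq:feed} and invariance of domain, the range of $h(\cdot,\psi)$ is closed and open, so it is $\R^m$. The equation therefore reads $v(t)=g(w(t),v_t)$ with $g$ Lipschitz. Since $d_\xi(t)\leq\norm{\xi}_t$, the right side is a contraction in $\norm{\cdot}_{[0,T]}$ when $\ell\sqrt T<c$. Iterating over such intervals gives existence, uniqueness and \eqref{eq:wp}. The same proof applies to $L$.
\end{proof}

Let $\cX_-$ be the Hilbert space of signals on $(-\infty,0]$ with norm $\norm{\cdot}_0$, and let $\cN=\{n\in\cX_e\mid Ln=0\}$. By Lemma~\ref{lem:wp}, elements of $\cN$ and of $\cI(w)$ can be identified with their pasts in $\cX_-$. Let $\pi$ be the orthogonal projection of $\cX_-$ onto $\cN$.

\begin{lemma}\label{lem:lin}
The matrix $\hat\Phi(-\lambda+j\omega)$ is invertible for all $\omega\in[-\infty,\infty]$, and $L$ is invertible on $\cX$. The number $p$ of zeros of $\det\hat\Phi$ in $\rep s>-\lambda$ is finite and equals $\dim\cN$. Moreover,
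\begin{equation}\label{eq:proj}
\norm{\xi-\pi\xi}_0\leq\norm{L\xi}_0/c\quad\text{for all }\xi\in\cX_-.
\end{equation}
\end{lemma}
\begin{proof}
Multiplication by $e^{\lambda t}$ turns $L$ into $D$ plus convolution with an integrable kernel on $\mathcal{L}_2(\R)$, with symbol $\hat\Phi(-\lambda+j\omega)$. By \eqref{eq:lb}, all singular values of this square matrix are at least $c$. So $L$ is invertible, and $p$ is finite.

The compression of $L$ to $\cX_-$ is a Wiener--Hopf operator. By the Gohberg--Krein theorem \cite{GK}, such an operator with invertible symbol is Fredholm, and its index is, up to sign, the winding number of the determinant of the symbol. By the argument principle the index is $\pm p$. The compression is onto, because $L$ is causal and invertible. Hence its kernel $\cN$ has dimension $p$. Finally, $\xi$ differs from the past of $L^{-1}(\one_{(-\infty,0]}L\xi)$ by an element of $\cN$, which gives \eqref{eq:proj}.
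\end{proof}

\begin{lemma}\label{lem:solve}
For all $v\in\cX_e$ and $w\in\cX$ there is a unique $\xi\in\cX$ with $\Phi(v+\xi)=\Phi(v)+w$. It satisfies $\norm{\xi}\leq\norm{w}/c$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:loc} gives uniqueness and the bound. It also shows that $\xi\mapsto\Phi(v+\xi)-\Phi(v)$ has closed range in $\cX$. Approximate solutions therefore suffice.

\emph{Step 1: An operator with linear ends.} Let $v,w\in\cX$ be supported in $[-T,T]$. For $S>0$, put $J=[-T-S,T+2S]$, with end pieces $J_-=[-T-S,-T]$ and $J_+=[T+S,T+2S]$. Let $\Psi$ be the operator defined by $h$ at times in $J$ and by $h_L$ at all other times.

Given $\epsilon>0$, choose $r$ so that $h-h_L$ is $\epsilon$-Lipschitz on $\{|a|+|\psi|\leq2r\}$. Take $S$ so large that $|v_t|\leq r$ on $J_+$. Call $\xi\in\cX_e$ \emph{small} if $|\xi(t)|+|\xi_t|\leq r$ on $J_-\cup J_+$.

Let $\xi,\xi'$ be small, with $\zeta=\xi-\xi'\in\cX$, and let $f=\Psi(v+\xi)-\Psi(v+\xi')$. Outside $(-T,T+S)$,
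\[
|(L\zeta-f)(t)|\leq\epsilon(|\zeta(t)|+|\zeta_t|).
\]
Choose $a\in J_-$ and $b\in J_+$ with $d_\zeta(a)^2+d_\zeta(b)^2\leq\norm{\zeta}^2/(2\kappa S)$. Apply \eqref{eq:loc} to $L$ on $(-\infty,a]$ and $[b,\infty)$, and to $\Phi$ on $[a,b]$. The sum of the three estimates is
\[
\norm{\zeta}^2\leq2K_0\norm{f}^2+K(\epsilon^2+1/S)\norm{\zeta}^2.
\]
Fix $\epsilon$ small and then $S$ large. We obtain
\begin{equation}\label{eq:psi}
\norm{\xi-\xi'}\leq K_1\norm{\Psi(v+\xi)-\Psi(v+\xi')},
\end{equation}
where $K_1=2\sqrt{K_0}$ does not depend on $v$ or $T$.

\emph{Step 2: Local solvability.} For $(n,\theta)\in\cN\times\R$, let $\xi=\xi(n,\theta)\in\cX_e$ be the solution of
\[
\Psi(v+\xi)=\Psi(v)+\theta w
\]
that equals $n$ before $J$. It exists and is unique by Lemma~\ref{lem:wp}, applied to $\Phi$ on $J$ and to $L$ afterwards. It is continuous in $(n,\theta)$ in each norm $\norm{\cdot}_t$, and $\xi(0,0)=0$. By \eqref{eq:point}, it is small for $(n,\theta)$ in an open neighborhood $W$ of the origin.

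Since $L\xi$ vanishes outside $J$, it belongs to $\cX$ and depends continuously on $(n,\theta)$. Define
\[
\beta(n,\theta)=\xi-L^{-1}(L\xi)\in\cN,
\]
where $L^{-1}$ is the inverse on $\cX$. The continuous map $(n,\theta)\mapsto(\beta(n,\theta),\theta)$ fixes the origin and is injective on $W$. Indeed, equal values give $\xi-\xi'\in\cX$ and $\Psi(v+\xi)=\Psi(v+\xi')$. Then $\xi=\xi'$ by \eqref{eq:psi}, and so $n=n'$.

By invariance of domain in dimension $p+1$, the image of $W$ contains $(0,\theta)$ for all sufficiently small $\theta>0$. For these $\theta$ we have $\xi\in\cX$. Using \eqref{eq:psi} with $\xi'=0$, we get
\begin{equation}\label{eq:step}
\norm{\xi}\leq K_1\theta\norm{w},\quad\Phi(v+\xi)-\Phi(v)=\theta w\text{ on }J.
\end{equation}

\emph{Step 3: $\Phi(\cX)=\cX$.} Let $w$ be supported in $[-T/2,T/2]$. For $\xi$ as in \eqref{eq:step}, choose $a\in[-T,-T/2]$ and $b\in[T/2,T]$ with $d_\xi(a)^2+d_\xi(b)^2\leq\norm{\xi}^2/(\kappa T)$. By \eqref{eq:cut},
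\begin{equation}\label{eq:step2}
\norm{\Phi(v+\one_{[a,b]}\xi)-\Phi(v)-\theta w}\leq\theta\epsilon_T,
\end{equation}
where $\epsilon_T=K\norm{w}/\sqrt T$ does not depend on $v$.

Let $Z$ be the set of pairs $(v,\tau)\in\cX\times[0,1]$ with $v$ supported in $[-T,T]$ and $\norm{\Phi(v)-\tau w}\leq\tau\epsilon_T$. It is closed and contains $(0,0)$. Suppose that no point of $Z$ has $\tau=1$. By \eqref{eq:step} and \eqref{eq:step2}, each $(v,\tau)\in Z$ then has a successor $(v',\tau')\in Z$ with $\tau'>\tau$ and
\[
\norm{v'-v}+\tau'-\tau\leq(K_1\norm{w}+1)(\tau'-\tau).
\]
Caristi's theorem \cite{Caristi} states that a self-map $F$ of a nonempty complete metric space has a fixed point if $\mathrm{dist}(z,F(z))\leq V(z)-V(F(z))$ for a lower semicontinuous $V\geq0$. With $V=(K_1\norm{w}+1)(1-\tau)$ this is a contradiction.

Hence $w$ is within $\epsilon_T$ of $\Phi(\cX)$. Let $T\to\infty$. Since $\Phi(\cX)$ is closed and compactly supported signals are dense, $\Phi(\cX)=\cX$.

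\emph{Step 4: General $v$.} Let $v\in\cX_e$ and $w\in\cX$. Step 3, applied to the input $\Phi(\one_{(-\infty,2T]}v)+w$, gives $\xi\in\cX$ with $\norm{\xi}\leq\norm{w}/c$ and $\Phi(v+\xi)-\Phi(v)=w$ on $(-\infty,2T]$. Choose $b\in[T,2T]$ with $d_\xi(b)^2\leq\norm{\xi}^2/(2\kappa T)$. By \eqref{eq:cut}, $\Phi(v+\one_{(-\infty,b]}\xi)-\Phi(v)$ tends to $w$ in $\cX$ as $T\to\infty$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:operator}}:~
Assume \eqref{eq:lb}, and let $p$ be as in Lemma~\ref{lem:lin}. Well-posedness is Lemma~\ref{lem:wp}. We verify (ii), (iii) and (i) in turn, and then prove the converse.

\emph{Property (ii).} Let $v,v'\in\cI(w)$ and $d=d_{v-v'}$. Letting $a\to-\infty$ in \eqref{eq:saddle} gives $d(s)\leq Ke^{-\eta(t-s)}d(t)$. By \eqref{eq:loc}, $\norm{v-v'}_s^2\leq K_0d(s)^2$.

\emph{Property (iii).} The set $\cI(w)$ is nonempty: solve $\Phi(v)=\one_{(-\infty,0]}w$ in $\cX$, and continue the past of $v$ as a response to $w$.

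Now let $v$ be any response and $z\in\cI(w)$. Let $v^\circ\in\cX_e$ equal $z$ for $t\leq0$ and $v$ for $t>0$. Then $\Phi(v^\circ)-w$ vanishes for $t\leq0$ and is bounded by $\ell e^{-\mu t}|v_0-z_0|$ afterwards. Lemma~\ref{lem:solve} gives $v^*\in\cI(w)$ with $\norm{v^*-v^\circ}\leq K|v_0-z_0|$. Hence $d_{v-v^*}\leq K|v_0-z_0|$ on $[0,\infty)$, and \eqref{eq:saddle} on $[0,2t]$ yields
\[
d_{v-v^*}(t)\leq Ke^{-\eta t}|v_0-z_0|.
\]
By (ii), at most one $v^*\in\cI(w)$ keeps $d_{v-v^*}$ bounded on $[0,\infty)$. So $v^*$ does not depend on $z$, and we may take the infimum over $z$.

\emph{Property (i): Changing the input.} Viewed in $\cX_-$, the set $\cI(w)$ is closed and depends only on the past of $w$. For $x\in\cX_-$, let $E_wx\in\cX_e$ be the response to $w$ with past $x$. If $w-w'\in\cX$, Lemma~\ref{lem:solve} gives a unique solution $\Pi_{w,w'}x\in\cI(w')$ that differs from $E_wx$ by an element of $\cX$. It satisfies
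\begin{multline}\label{eq:B}
\norm{\Pi_{w,w'}x-E_wx}\leq B(x)\\
\coloneqq\big(\norm{\Phi(x)-w}_0+\norm{w-w'}\big)/c.
\end{multline}
By (ii) and \eqref{eq:wp}, for every $T>0$,
\begin{multline}\label{eq:mod}
\norm{\Pi_{w,w'}x-\Pi_{w,w'}x'}_0\\
\leq Ke^{-\eta T}\big(B(x)+B(x')+(1+\Gamma_T)\norm{x-x'}_0\big).
\end{multline}
So $\Pi_{w,w'}$ is uniformly continuous on any set where $B$ is bounded, with a modulus that depends only on the bound.

It follows that $\Pi_{w,w}$ retracts $\cX_-$ onto $\cI(w)$, which is therefore contractible. Also, $\Pi_{w,w'}$ restricts to a homeomorphism $\cI(w)\to\cI(w')$ with inverse $\Pi_{w',w}$, and it moves points by at most $\norm{w-w'}/c$.

Given $x\in\cI(w)$, let $\tilde x\in\cX$ be its extension by zero to $t>0$, and let $\tilde w=\Phi(\tilde x)\in\cX$. Then $\tilde w$ and $w$ have the same past, so $\cI(\tilde w)=\cI(w)$ in $\cX_-$. Moreover, $E_{\tilde w}x=\tilde x\in\cX$. Thus
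\begin{equation}\label{eq:homog}
\Pi_{\tilde w,0}:\cI(w)\to\cI(0)
\end{equation}
is a homeomorphism that sends $x$ to $0$. Its displacement and its modulus of continuity are controlled by a bound on $\norm{x}_0$.

\emph{Property (i): Charts.} For each $\epsilon>0$ there are $R,r>0$ with the following property, for every $w$. If $x,x'\in\cI(w)$ satisfy $|x(t)|+|x_t|\leq r$ and $|x'(t)|+|x'_t|\leq r$ on $[-R,0]$, then $\xi=x-x'$ satisfies
\begin{equation}\label{eq:chart}
\norm{\xi-\pi\xi}_0\leq\epsilon\norm{\xi}_0.
\end{equation}
To see this, note that $\norm{L\xi}_{-R}\leq Ke^{-\eta R}\norm{\xi}_0$ by (ii). On $[-R,0]$ we have $\Phi(x)=\Phi(x')$, so Definition~\ref{def:fm}(b) makes $\norm{L\xi}_{[-R,0]}$ an arbitrarily small multiple of $\norm{\xi}_0$ for small $r$. Now use \eqref{eq:proj}.

Take $\epsilon=\frac12$. By \eqref{eq:point}, the smallness hypothesis holds on an open neighborhood $U$ of $0$ in $\cI(0)$. So $\pi$ is a bi-Lipschitz embedding of $U$ in $\cN$.

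For $n\in\cN$ we have $\norm{\Phi(n)}_0=o(\norm{n}_0)$. This holds along each ray by dominated convergence, and uniformly because $\Phi$ is Lipschitz and $\cN$ is finite-dimensional. By \eqref{eq:B}, $\Pi_{0,0}n=n+o(\norm{n}_0)$. For small $\delta$ and $y\in\cN$ with $\norm{y}_0\leq\delta/2$, the map $n\mapsto y+n-\pi\Pi_{0,0}n$ sends the closed $\delta$-ball of $\cN$ into itself. By Brouwer's theorem it has a fixed point, and so $y\in\pi(U)$. Thus $0$ has a neighborhood in $\cI(0)$ homeomorphic to $\R^p$. By \eqref{eq:homog}, every $\cI(w)$ is a topological $p$-manifold.

The charts can be chosen bi-Lipschitz. Given $x\in\cI(w)$, take $T>R$ with $|\tilde x_t|<r/2$ for $t\geq T-R$. By \eqref{eq:wp} and \eqref{eq:point}, the shifted solution $(E_{\tilde w}x')(\cdot+T)$ satisfies the smallness hypothesis for all $x'\in\cI(w)$ near $x$. By \eqref{eq:chart} and \eqref{eq:wp}, applying $\pi$ to its past gives a bi-Lipschitz embedding of an open neighborhood of $x$ in $\cN$. The image is open by invariance of domain.

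\emph{Property (i): Compactness.} Since \eqref{eq:homog} has bounded displacement, it suffices to treat $w=0$. Fix $R>0$. Each $x\in\cI(0)$ with $\norm{x}_0\leq R$ is joined to $0$ by the path $\Pi_{0,0}(\theta x)$, $0\leq\theta\leq1$. By \eqref{eq:B} and \eqref{eq:mod}, these paths are equicontinuous and lie in a bounded set $Y\subset\cI(0)$.

The homeomorphisms \eqref{eq:homog} attached to the points of $Y$ have a common modulus of continuity, and $0$ has a compact neighborhood. So there is $\delta>0$ such that every closed $\delta$-ball of $\cI(0)$ centered in $Y$ is compact. Consequently, if a subset of $Y$ is totally bounded, so is its $\delta/2$-neighborhood in $Y$. By equicontinuity, a fixed number of such enlargements of $\{0\}$ covers the ball of radius $R$ in $\cI(0)$. This ball is thus totally bounded and complete, hence compact.

\emph{Converse.} Suppose that the equation is dominant. Let $v,v'\in\cX$, $\xi=v'-v$, $w=\Phi(v)$ and $f=\Phi(v')-w$. Let $z$ be the response to $w$ with history $v'_0$. By \eqref{eq:wp}, $d_{v'-z}\leq\Gamma_{2R}\norm{f}_{[0,2R]}$ on $[0,2R]$. Since $v\in\cI(w)$, property (iii) gives $v^*\in\cI(w)$ with $d_{z-v^*}(t)\leq Ke^{-\eta t}d_\xi(0)$. By (ii), $d_{v^*-v}(R)\leq Ke^{-\eta R}d_{v^*-v}(2R)$. The triangle inequality now gives, for $t=R$,
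\begin{multline*}
d_\xi(t)\leq Ke^{-\eta R}\big(d_\xi(t-R)+d_\xi(t+R)\big)\\
+K\Gamma_{2R}\norm{f}_{[t-R,t+R]}.
\end{multline*}
By time invariance this holds for all $t$. Choose $R$ with $2Ke^{-\eta R}\leq\frac12$ and take $\mathcal{L}_2$ norms in $t$. Since $\int d_\xi^2=\norm{\xi}^2/(2\kappa)$ and $\int\norm{f}^2_{[t-R,t+R]}dt=2R\norm{f}^2$, we obtain \eqref{eq:lb}. \hspace*{\fill}~\QED

\emph{Proof of Theorem~\ref{thm:main}}:~
Suppose that \eqref{eq:lb} fails for \eqref{eq:loop}. Then there is a sequence of increments with $\norm{\delta w}/\norm{\delta v}\to0$. Put
\[
g_1=\frac{(\delta u_1,\delta y_1)}{\norm{\delta v}},\qquad g_2=\frac{(\delta y_2,\delta u_2)}{\norm{\delta v}}.
\]
Both sequences are bounded and $g_1-g_2\to0$. Since the left inverses $Q$ are Lipschitz, $\norm{g_1}+\norm{g_2}$ is bounded away from zero. Along a subsequence, the $2\times2$ Gram matrices of the pairs $g_1$ and $g_2$ therefore have the same nonzero limit. As a point of the Riemann sphere, $z(u,y)$ is a continuous function of the nonzero Gram matrix of $(u,y)$. So $z(g_1)\in\srg(P)$ and $z(g_2)\in\srg^\dagger(C)$ have a common limit, which contradicts \eqref{eq:sep}. Theorem~\ref{thm:operator} now gives the first assertion.

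If $P$ and $C$ are dominant, then $\det\hat M_i$ has $p_i$ zeros to the right of the extended line $\rep s=-\lambda$ and none on it. The formula for $p$ follows from the argument principle and
\[
\det\hat\Phi=\det\hat M_1\det\hat M_2\det(I-\hat P\hat C).
\]
Finally, $\det(I-\tau\hat P\hat C)$ has no zero on that line for $\tau\in(0,1]$. This follows from \cite[Th.~1]{CCS} in case (a), and from Theorem~\ref{thm:operator} for the loop $(\tau P)\,\#\,C$ in case (b). Letting $\tau$ decrease to zero shows that $\nu=0$. \hspace*{\fill}~\QED

\emph{Proof of Corollary~\ref{cor:pb}}:~
For constant $w$, the shifts $v\mapsto v(\cdot+t)$ form a flow on $\cI(w)$. It is continuous by \eqref{eq:wp} and the continuity of translation, and its fixed points are the equilibria. A bounded response $v$ is tracked by some $v^*\in\cI(w)$. By (ii) and (i), the forward orbit of $v^*$ is bounded and hence relatively compact. The embedding of $\cI(w)$ in $\cH$ maps its limit set onto that of $v$.

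A contractible metrizable manifold of dimension $0$, $1$ or $2$ is a point, a line or a plane. Orbits on a line are monotone, which gives (a). For a continuous flow on the plane, a nonempty compact limit set without fixed points is a periodic orbit \cite{Hajek}. This gives (b).

In case (c), the eigenvalues of the generator of the shift on $\cN$ are zeros of $\det\hat\Phi$ to the right of $-\lambda$, so they have positive real parts. Choose $T$ with $\norm{n(\cdot-T)}_0\leq\frac14\norm{n}_0$ on $\cN$. By \eqref{eq:chart} with $x'=0$ and small $\epsilon$, we get $\norm{x(\cdot-T)}_0\leq\frac12\norm{x}_0$ for $x\in\cI(0)$ near $0$. An orbit that comes within a small distance $\delta$ of $0$ was therefore within $e^{\lambda T}\delta$ of $0$ at all earlier times. Hence $0$ is not a limit point of any nonzero orbit. So either $v^*=0$, or the limit set is a periodic orbit by (b). Nonzero $v^*$ exist because $\cI(0)$ is a plane, and they are themselves responses. \hspace*{\fill}~\QED

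\end{document}
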